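# Directional FDR Control for Two-Sample GLMs with Dense Shared Effects: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-sample multiple testing for high-dimensional generalized linear models (GLMs) has relied on both coefficient vectors being very sparse, although the hypotheses concern only their difference. We determine what can be discovered when the difference is $k$-sparse, the shared coefficients may be dense, and the samples have a common unknown covariate law. Let $\Delta$ be the norm of the difference and $V$ the ideal squared error for estimating the shared coefficients. For logistic, probit and similar links, the minimax signal strength for power under directional false discovery rate (FDR) control is of order
$$\sqrt{\frac{\log p}{n}}+\frac1{\sqrt k}\Big(\frac{\Delta V k\log p}{n}\Big)^{1/3}.$$
The upper and lower bounds match up to constants, and a linear-time procedure attains them. For a bounded number of differences and $s$ shared effects with $\sqrt n\ll s\ll n$, the rate is $(s/n^2)^{1/3}$ up to logarithms. This is smaller than both the remainder $s/n$ of debiasing and the rate $n^{-1/3}$ of maximum score estimation. For dense shared effects, the sign of one coordinate is as hard to learn as the whole direction. In that case we also give a rate-optimal procedure that is valid in finite samples for every design and every monotone link. The cube-root term is absent in linear and Poisson regression.

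## 1 Introduction

Many studies record a large number of covariates in two groups, such as the arms of a randomized trial, and ask which covariates act differently in the two. For binary and count responses the standard model is a GLM in each group. When covariates outnumber observations, inference usually starts from the Lasso and removes its first-order bias (Zhang and Zhang, 2014; van de Geer et al., 2014). With $s$ nonzero coefficients, a remainder of order $s\log p/n$ is left. In one-sample problems with unknown design this remainder cannot in general be removed (Cai and Guo, 2017; Cai, Guo and Ma, 2023). See Cai, Guo and Xia (2023) for a review and Xie and Huang (2026) for recent lower bounds.

For testing many coefficients at once, the usual criterion is the FDR of Benjamini and Hochberg (1995). Its directional version also counts a wrong sign as an error. Javanmard and Javadi (2019) controlled it in linear models with the debiased Lasso. Ma, Cai and Li (2021) treated FDR for one and two logistic regressions. Cui, Jia, Xiao and Zhang (2021), our starting point, proposed directional procedures for sub-Gaussian GLMs. Their two-sample procedure subtracts two debiased estimators and requires each coefficient vector to have $o(n^{1/4}/\log p)$ nonzero entries.

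Our goal is to find the true cost of the effects that the two groups share. These may be numerous even when few effects differ. For linear models, dense shared effects can be cancelled (Tian et al., 2014; Zhu and Bradic, 2016; Gao and Wang, 2022). This fails for the logistic link, because an omitted predictor changes an odds ratio even under randomization (Gail, Wieand and Piantadosi, 1984). The phenomenon is called non-collapsibility.

Two existing approaches apply. Orthogonal scores estimate the difference up to the squared error of a pilot estimator of the shared part (Gao and Hastie, 2021; Foster and Syrgkanis, 2023). This gives no guarantee when that part is dense. Maximum score estimation (Manski, 1975; Kim and Pollard, 1990) uses only the sign of the difference in conditional means. It estimates a sparse direction at rate $(k\log p/n)^{1/3}$ up to logarithms (Mukherjee, Banerjee and Ritov, 2021). Its known lower bounds concern a much larger, nonparametric model.

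We make three contributions. First, we show that the remainder of a suitable orthogonal score vanishes on a hyperplane. Restricting the score to a shrinking band around that hyperplane gives a new rate, which improves on both approaches above, and a linear-time procedure for directional FDR control. Second, we prove matching lower bounds within correctly specified parametric models. To our knowledge this is the first minimax theory for the two-sample GLM problem that covers shared effects from sparse to dense. Third, for dense shared effects we attain the optimal rate with a procedure whose finite-sample validity needs no regularity of the design and no knowledge of the link.

Section 2 describes the model and the estimator. Section 3 gives the testing procedures and their optimality. Section 4 treats particular GLMs. All proofs are in the Supplementary Materials.

## 2 Notations, Model Settings and the Localized Estimator

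### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_0$ for the number of nonzero entries, and $e_j$ for the coordinate vectors. The map $H_s$ keeps the $s$ entries of largest magnitude and sets the others to zero. The projection of $x$ onto a subspace $\mathcal U$ is $x_{\mathcal U}$. Positive constants $c,C$ depend only on $L,B,\sigma,\mu$ below and may change from line to line.

### 2.2 Model settings: two sub-Gaussian GLMs

We observe two independent samples, each consisting of $n$ i.i.d. pairs in $\mathbb R^p\times\mathbb R$, with
$$\mathbb E(y^{(\ell)}\mid x^{(\ell)})=\mu(x^{(\ell)T}\beta^{(\ell)}),\qquad \ell=1,2.$$
Unequal sample sizes of the same order give the same rates. Put
$$\beta=\tfrac12(\beta^{(1)}+\beta^{(2)}),\qquad \delta=\beta^{(1)}-\beta^{(2)},\qquad \Delta=\|\delta\|,\qquad u=\delta/\Delta,$$
with $u=0$ if $\delta=0$. The signs of $\delta$ are those of its direction $u$.

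To pool the samples, draw independent uniform signs $T_i$. Let $(x_i,y_i)$ be the $i$th pair of sample 1 if $T_i=1$, and of sample 2 otherwise. When the samples have the same covariate law, $T$ is independent of $x$ and
$$\mathbb E(y\mid x,T)=\mu(x^T\beta+Tx^T\delta/2).$$

### 2.3 Regularity conditions

Fix $L,B,\sigma\ge1$ and write $\lambda=k\log p/n$.

- **(C1)** The samples have the same unknown covariate law. For every $4\times p$ matrix $U$ with orthonormal rows, $Ux$ has a density $f$ with
$$L^{-1}1\{\|z\|\le 1/L\}\le f(z)\le Le^{-\|z\|^2/L}.$$
- **(C2)** $\|\beta\|\le B$, $\|\delta\|\le B$, $\|\delta\|_0\le k$, and $\sum_j\min(\beta_j^2,\log p/n)\le V$.
- **(C3)** Given the covariates, the regression errors are sub-Gaussian with variance proxy $\sigma^2$.
- **(C4)** $\mu'>0$, and $\mu',\mu'',\mu'''$ are bounded and continuous.
- **(C5)** $p\ge n$, $\lambda\le V\le B^2$, and $\lambda$ is below a small constant.

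Let $\mathcal P(k,V)$ be the class of laws satisfying (C1)–(C3) for a given $\mu$.

**Remark 1.** The sum in (C2) is the ideal risk of Donoho and Johnstone (1994) at noise level $\sqrt{\log p/n}$. An $s$-sparse $\beta$ satisfies the bound with $V=s\log p/n$. Every $\beta$ with $\|\beta\|\le B$ satisfies it with $V=B^2$. Density conditions like (C1) are standard in the learning of halfspaces (Diakonikolas et al., 2020). They hold for centered Gaussian designs whose covariance eigenvalues are bounded away from zero and infinity. No precision matrix is assumed sparse. Unlike Cui et al. (2021), we require a common and continuous covariate law. Proposition 2 shows that neither requirement can simply be dropped.

### 2.4 The localized estimator

Given a pilot estimate $\widehat\beta$, define the orthogonal score
$$\psi(\theta)=T\,\mu'\big(x^T\widehat\beta-Tx^T\theta/2\big)\,\big\{y-\mu\big(x^T\widehat\beta+Tx^T\theta/2\big)\big\}.$$

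**Proposition 1.** Assume (C1), (C2) and (C4). Let $\widehat\beta$ and $\theta$ be fixed vectors of norm at most $2B$. Then
$$\mathbb E\{\psi(\theta)\mid x\}=w(x)\,x^T(\delta-\theta)+\rho(x),\qquad |\rho(x)|\le C\{x^T(\beta-\widehat\beta)\}^2\,|x^T\theta|. \tag{1}$$
Here $0\le w\le C$. If a subspace $\mathcal U$ contains $\beta,\widehat\beta,\delta,\theta$, then $w\ge c$ on $\{\|x_{\mathcal U}\|\le1\}$.

The last factor in (1) explains the rate. On a band of width $h$ around $\{x^T\theta=0\}$, the bias is of order $\Delta Vh$ and the noise is of order $\sqrt{\lambda/h}$. Minimizing their sum over $h\le1$ gives
$$\varepsilon(\Delta)=\sqrt\lambda+(\Delta V\lambda)^{1/3}. \tag{2}$$

The hyperplane is unknown, so we locate it iteratively. We use iterative hard thresholding (Blumensath and Davies, 2009; Jain, Tewari and Kar, 2014) and the shrinking bands of margin-based learning (Awasthi, Balcan and Long, 2017; Zhang, Shen and Awasthi, 2020).

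For a score $\varphi$ and a sparsity level $s$, the routine $\mathrm{IHT}(\varphi,s)$ starts at $\theta=0$. It repeatedly replaces $\theta$ by $H_{Ms}(\theta+\gamma\,\mathrm{avg}[\varphi(\theta)x])$, projected onto the ball of radius $2B$. Every average uses a fresh batch of observations. The constants and batch sizes are specified in Lemma A.3 and Section B. Each step below uses its own third of the data.

**Step 1.** If $V\le c_0$, run $\mathrm{IHT}(y-\mu(x^T\theta),s)$ in each sample with $s=\lceil Vn/\log p\rceil+k$, and let $\widehat\beta$ be the average of the two outputs. If $V>c_0$, put $\widehat\beta=0$.

**Step 2.** If $V\le c_0$, put $\widetilde\delta=\mathrm{IHT}(\psi,k)$. If $V>c_0$, put $\widetilde\delta=H_{Mk}(\mathrm{avg}[\psi(0)x])$. Let $\widehat\Delta=\|\widetilde\delta\|$, and abstain if $\widehat\Delta<C_2\sqrt\lambda$. Otherwise put $a_0=\widetilde\delta/\widehat\Delta$ and
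$$(\Delta_0,r_0)=\begin{cases}\big(\widehat\Delta,\ 4C_1(V+\sqrt\lambda/\widehat\Delta)\big),&V\le c_0,\\ (0,\ \sqrt2),&V>c_0.\end{cases}$$

**Step 3.** For a constant $\varrho\in(0,1)$, let $r_t=\varrho^tr_0$, $h_t=c_h\varrho^t$ and $\widehat r=C_*(r_0\lambda/\widehat\Delta^2)^{1/3}$. While $r_t>\widehat r$, compute
$$\widehat g_t=\mathrm{avg}\big[h_t^{-1}1\{|a_t^Tx|\le h_t\}\,\psi(\Delta_0a_t)\,(I-a_ta_t^T)x\big],$$
and let $a_{t+1}$ be $H_{M'k}(a_t+\gamma'\widehat g_t/\widehat\Delta)$ scaled to unit length. Return the last iterate $\widehat u$ and the radius $\widehat r$.

Each observation is used at most once, and the running time is $O(np)$.

**Theorem 1.** Under (C1)–(C5), the following hold with probability at least $1-p^{-2}$. If the algorithm does not abstain, then $\delta\neq0$ and
$$\|\widehat u-u\|\le\widehat r\le C\varepsilon(\Delta)/\Delta.$$
If $\Delta\ge C\sqrt\lambda$, it does not abstain.

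## 3 Multiple Testing Procedures

### 3.1 Problem formulation

We test $H_{0,j}:\beta^{(1)}_j=\beta^{(2)}_j$ for $j=1,\dots,p$. A procedure, possibly randomized, returns a set $\widehat S$ and signs $\widehat{\mathrm{sign}}_j\in\{\pm1\}$ for $j\in\widehat S$. We set $\mathrm{sign}(0)=0$.

**Definition 1.** Let $F=|\{j\in\widehat S:\widehat{\mathrm{sign}}_j\ne\mathrm{sign}(\delta_j)\}|$. The directional false discovery proportion, FDR, number of falsely discovered variables and family-wise error rate are
$$\mathrm{FDP_d}=\frac F{|\widehat S|\vee1},\qquad \mathrm{FDR_d}=\mathbb E\,\mathrm{FDP_d},\qquad \mathrm{FDV_d}=\mathbb EF,\qquad \mathrm{FWER_d}=\mathbb P(F\ge1).$$

**Definition 2.** Let $S_\tau=\{j:|\delta_j|\ge\tau\}$. Then $\mathrm{Power_d}(\tau)$ is the expected fraction of $S_\tau$ that is selected with the correct sign.

**Definition 3.** Fix $\alpha\in(0,1/4)$. The minimax signal strength $\tau^*(m,D)$ is the infimum of those $\tau$ for which some procedure satisfies both of the following on $\mathcal P(k,V)$:

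- $\mathrm{FDR_d}\le\alpha$ under every law;
- $\mathrm{Power_d}(\tau)\ge3/4$ under every law with $|S_\tau|\ge m$ and $\Delta\le D$.

The case $m=k$ is the usual minimum-signal formulation.

### 3.2 The procedures for directional FDR and FDV control

Both procedures report the sign of $\widehat u_j$ for each selected $j$. They select nothing if the algorithm abstains.

**FDR procedure.** Order the magnitudes as $|\widehat u|_{(1)}\ge\dots\ge|\widehat u|_{(p)}$, and let
$$\widehat R=\max\big\{R:|\widehat u|_{(R)}>\widehat r/\sqrt{\alpha R}\big\}.$$
Select every $j$ with $|\widehat u_j|>\widehat r/(\alpha\widehat R)^{1/2}$. If no such $R$ exists, select nothing.

**FDV procedure.** Given an integer $F_0\ge1$, select every $j$ with $|\widehat u_j|>\widehat r/\sqrt{F_0}$.

**Theorem 2.** Under (C1)–(C5), the FDR procedure satisfies
$$\mathbb P(\mathrm{FDP_d}>\alpha)\le p^{-2},\qquad \mathrm{FDR_d}\le\alpha+p^{-2}.$$
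The FDV procedure satisfies $\mathrm{FDV_d}\le F_0$. With $F_0=1$ it satisfies $\mathrm{FWER_d}\le p^{-2}$.

**Theorem 3.** Under (C1)–(C5), suppose that $\tau|S_\tau|^{1/2}\ge A\,\varepsilon(\Delta)$ with $A\ge C/\sqrt\alpha$. Then the FDR procedure satisfies
$$\mathrm{Power_d}(\tau)\ge1-C/A^2-2p^{-2}.$$

The radius $\widehat r$ involves the constants in (C1)–(C4). For binary responses there is a radius that involves only $k$. It inverts sign inequalities, in the spirit of Rosen and Ura (2019). Put
$$Z_i=T_i(2y_i-1),\qquad W(a,b)=\{i:a^Tx_i\le0<b^Tx_i\},\qquad \ell_n=k\log\{p(n+1)\}+2\log p.$$
Let $\mathcal C$ consist of the $k$-sparse vectors $a$ with $\|a\|\in\{0,1\}$ such that
$$\sum_{i\in W(a,b)}Z_i\le\sqrt{2\ell_n|W(a,b)|}\quad\text{for every $k$-sparse }b. \tag{3}$$
Abstain if $\mathcal C$ is empty or contains $0$. Otherwise take any $\widehat u\in\mathcal C$ and put $\widehat r=\sup_{a\in\mathcal C}\|a-\widehat u\|$. This version requires a combinatorial search.

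**Theorem 4.** Suppose only that the responses are binary, the samples have the same covariate law, $\mu$ is nondecreasing, and $\|\delta\|_0\le k$. With this choice of $(\widehat u,\widehat r)$, the conclusions of Theorem 2 hold for all $n$ and $p$. If (C1)–(C5) also hold, so does the conclusion of Theorem 3 with $V=B^2$.

### 3.3 Minimax optimality

The lower bounds use binary responses and one further condition.

- **(C6)** $\mu$ takes values in $(0,1)$ and $(\log\mu')''(0)\ne0$. Also $p\ge n^3$, and $L$ exceeds an absolute constant.

The logistic, probit and complementary log-log links qualify. For them, $(\log\mu')''(0)$ equals $-1/2$, $-1$ and $-1$.

**Theorem 5.** Assume (C4)–(C6), $2\le m\le k$ and $\sqrt\lambda\le D\le B$. For all sufficiently large $n$,
$$c\,\varepsilon(D)\max\Big(\frac1{\sqrt k},\frac V{\sqrt m}\Big)\ \le\ \tau^*(m,D)\ \le\ \frac{C\,\varepsilon(D)}{\sqrt{\alpha m}}.$$

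**Corollary 1.** Under the conditions of Theorem 5:

(a) If $m\asymp k$, then for every $V$,
$$\tau^*(m,D)\asymp\sqrt{\frac{\log p}n}+\frac1{\sqrt k}\Big(\frac{DVk\log p}n\Big)^{1/3}.$$
In particular, the classical order $\sqrt{\log p/n}$ is attainable if and only if $DV\lesssim\sqrt{k\log p/n}$.

(b) If $V\asymp1$, then for every $m$,
$$\tau^*(m,D)\asymp\frac1{\sqrt m}\Big(\frac{Dk\log p}n\Big)^{1/3}.$$

Take $m=2$ in (b). A coordinate must then be as large as the Euclidean error of the whole direction, measured on the scale of $\delta$, so no debiasing step can help. The alternative in the proof has only two nonzero differences. The factor $k^{1/3}$ is therefore the price of validity over $k$-sparse vectors, and adaptation to the true sparsity is impossible.

When $m\ll k$ and $V\ll1$ hold together, the bounds in Theorem 5 differ. We do not determine the rate in that case.

**Proposition 2.** Assume the conditions of Theorem 5.

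(a) Enlarge the class by allowing two different covariate laws, each obeying the density bounds in (C1). For every procedure with $\mathrm{FDR_d}\le\alpha$ on this class, there is a law with $\delta=cVe_1$ under which it selects nothing with probability at least $1-\alpha-o(1)$.

(b) Enlarge the class instead by allowing the first covariate to be a random sign, with the density bounds imposed on the others. Then $\tau^*(2,D)\ge cVD$.

For dense shared effects, either change makes some differences of constant size undiscoverable.

## 4 Examples

The comparisons in this section are theoretical. We report no simulations.

### 4.1 Logistic Regression

The shared vector in the proof of Theorem 5 has many tiny entries. For two differences, the same rate is necessary under exact sparsity.

**Theorem 6.** Let $\mu$ be logistic, $k=2$, $2\le s\le n/\log p$ and $V=s\log p/n$. Assume (C5), (C6) and $\sqrt\lambda\le D\le B$. Restrict $\mathcal P(2,V)$ to laws with $\|\beta\|_0\le s$. Then
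$$\tau^*(2,D)\asymp\sqrt{\frac{\log p}n}+\Big(\frac{Ds\log^2p}{n^2}\Big)^{1/3}.$$
The lower bound holds for one covariate law, which may be known to the procedure.

With $s=n^a$, $D\asymp1$ and logarithms ignored, the rates compare as follows.

| | $a\le1/2$ | $1/2<a<1$ | $a\ge1$ |
|---|---|---|---|
| Debiasing bound $n^{-1/2}+s/n$ | $n^{-1/2}$ | $n^{a-1}$ | no guarantee |
| Maximum score | $n^{-1/3}$ | $n^{-1/3}$ | $n^{-1/3}$ |
| Minimax rate | $n^{-1/2}$ | $n^{-(2-a)/3}$ | $n^{-1/3}$ |

At $s=n^{2/3}$, both earlier approaches give $n^{-1/3}$, whereas the optimal rate is $n^{-4/9}$.

### 4.2 Linear and Poisson Regression

The function $(\log\mu')''$ vanishes identically only for linear and exponential means, up to affine transformations. These means admit scores with no remainder: the modified outcome (see Tian et al., 2014) and the case-only score (Piegorsch, Weinberg and Taylor, 1994).

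**Proposition 3.** Assume (C1), (C2) and (C5). Suppose that one of the following holds:

- $\mu(t)=t$, and (C3) holds;
- $\mu(t)=e^t$, the responses are Poisson, $\|x\|_\infty\le L$, and $|x^T\beta^{(\ell)}|\le B$ almost surely.

Then there are procedures satisfying Theorems 2 and 3 with $\sqrt\lambda$ in place of $\varepsilon(\Delta)$, for every $V$.

## References

Awasthi, P., Balcan, M.-F. and Long, P. M. (2017). The power of localization for efficiently learning linear separators with noise. *J. ACM* 63.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate. *J. R. Stat. Soc. B* 57.

Blumensath, T. and Davies, M. E. (2009). Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.* 27.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9.

Cai, T. T. and Guo, Z. (2017). Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.* 45.

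Cai, T. T., Guo, Z. and Ma, R. (2023). Statistical inference for high-dimensional generalized linear models with binary outcomes. *J. Amer. Statist. Assoc.* 118.

Cai, T. T., Guo, Z. and Xia, Y. (2023). Statistical inference and large-scale multiple testing for high-dimensional regression models. arXiv:2301.10392.

Cui, C., Jia, J., Xiao, Y. and Zhang, H. (2021). Directional FDR control for sub-Gaussian sparse GLMs. arXiv:2105.00393.

Diakonikolas, I., Kane, D. M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.

Diakonikolas, I., Kontonis, V., Tzamos, C. and Zarifis, N. (2020). Learning halfspaces with Massart noise under structured distributions. *COLT*.

Donoho, D. L. and Johnstone, I. M. (1994). Ideal spatial adaptation by wavelet shrinkage. *Biometrika* 81.

Foster, D. J. and Syrgkanis, V. (2023). Orthogonal statistical learning. *Ann. Statist.* 51.

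Gail, M. H., Wieand, S. and Piantadosi, S. (1984). Biased estimates of treatment effect in randomized experiments with nonlinear regressions and omitted covariates. *Biometrika* 71.

Gao, F. and Wang, T. (2022). Two-sample testing of high-dimensional linear regression coefficients via complementary sketching. *Ann. Statist.* 50.

Gao, Z. and Hastie, T. (2021). Estimating heterogeneous treatment effects for general responses. arXiv:2103.04277.

Jain, P., Tewari, A. and Kar, P. (2014). On iterative hard thresholding methods for high-dimensional M-estimation. *NeurIPS*.

Javanmard, A. and Javadi, H. (2019). False discovery rate control via debiased lasso. *Electron. J. Stat.* 13.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Ann. Statist.* 18.

Ma, R., Cai, T. T. and Li, H. (2021). Global and simultaneous hypothesis testing for high-dimensional logistic regression models. *J. Amer. Statist. Assoc.* 116.

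Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *J. Econometrics* 3.

Mukherjee, D., Banerjee, M. and Ritov, Y. (2021). Optimal linear discriminators for the discrete choice model in growing dimensions. *Ann. Statist.* 49.

Piegorsch, W. W., Weinberg, C. R. and Taylor, J. A. (1994). Non-hierarchical logistic models and case-only designs for assessing susceptibility in population-based case-control studies. *Stat. Med.* 13.

Rosen, A. M. and Ura, T. (2019). Finite sample inference for the maximum score estimand. arXiv:1903.01511.

Tian, L., Alizadeh, A. A., Gentles, A. J. and Tibshirani, R. (2014). A simple method for estimating interactions between a treatment and a large number of covariates. *J. Amer. Statist. Assoc.* 109.

van de Geer, S., Bühlmann, P., Ritov, Y. and Dezeure, R. (2014). On asymptotically optimal confidence regions and tests for high-dimensional models. *Ann. Statist.* 42.

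Xie, J. and Huang, D. (2026). Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360.

Zhang, C., Shen, J. and Awasthi, P. (2020). Efficient active learning of sparse halfspaces with arbitrary bounded noise. *NeurIPS*.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. B* 76.

Zhu, Y. and Bradic, J. (2016). Two-sample testing in non-sparse high-dimensional linear models. arXiv:1610.04580.

# Supplementary Materials

## A Some useful lemmas

**Lemma A.1.** Assume (C1). Let either $K\equiv1$ and $h=1$, or $K=h^{-1}1\{|a^Tx|\le h\}$ with $\|a\|=1$ and $0<h\le1/(2L)$. Let $b$ be a unit vector.

(a) $\mathbb E[K|b^Tx|^q]\le(Cq)^{q/2}$ for all integers $q\ge1$.

(b) Let $\mathcal U$ be a four-dimensional subspace containing $b$. In the second case suppose also that $a\in\mathcal U$ and $a\perp b$. Then $\mathbb E[K(b^Tx)^21\{\|x_{\mathcal U}\|\le1\}]\ge c$.

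(c) Suppose $|\varphi|\le C(|e|+|b_1^Tx|+|b_2^Tx|)$, where $\|b_1\|,\|b_2\|\le C$ and $e$ is sub-Gaussian given $x$ with proxy $\sigma^2$. Let $\Pi$ be an orthogonal projection and $n'h\ge\log p$. With probability at least $1-2p^{-5}$, the average of $n'$ independent copies of $K\varphi\Pi x$ is within $C\sqrt{\log p/(n'h)}$ of its mean in $\ell_\infty$.

**Proof.** Use orthonormal coordinates $z$ on a four-dimensional subspace containing $b$, and $a$ if present, with $z_1=a^Tx$. For (a), bound $|b^Tx|$ by $\|z\|$ and integrate the upper density bound. For (b), integrate the lower bound over the cube $\|z\|_\infty\le1/(2L)$, which lies in the ball of radius $1/L$. In both integrals, the width of the band cancels $h^{-1}$.

For (c), note that $K^q=h^{1-q}K$. By (a) and Cauchy–Schwarz, each coordinate has $q$th absolute moment at most $C^qq!\,h^{1-q}$. Bernstein's inequality and a union bound finish the proof. ∎

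**Lemma A.2.** If $\|\theta\|_0\le s$ and $M\ge2$ is an integer, then
$$\|H_{Ms}(z+e)-\theta\|\le\{1+(M-1)^{-1/2}\}\big(\|z-\theta\|+\sqrt{2Ms}\,\|e\|_\infty\big).$$

**Proof.** This is immediate if $Ms\ge p$. Otherwise put $y=z+e$, let $I$ be the retained set, and let $S$ be the support of $\theta$. Then
$$H_{Ms}(y)-\theta=(y-\theta)_{I\cup S}-y_{S\setminus I}.$$
The set $I\setminus S$ has at least $(M-1)s$ elements, and each of its entries dominates every entry in $S\setminus I$. Hence $\|y_{S\setminus I}\|\le(M-1)^{-1/2}\|(y-\theta)_{I\setminus S}\|$. Finally, $|I\cup S|\le2Ms$. ∎

**Lemma A.3.** Assume (C1). Let $\theta^*$ be $s$-sparse with $\|\theta^*\|\le2B$, and let $s\log p/n$ be sufficiently small. Suppose that, for every $\|\theta\|\le2B$,
$$\mathbb E\{\varphi(\theta)\mid x\}=w\,x^T(\theta^*-\theta)+\rho,\qquad \|\mathbb E\rho x\|\le b_0+\nu\|\theta-\theta^*\|.$$
Suppose also that $0\le w\le C$, and that $w\ge c$ on $\{\|x_{\mathcal U}\|\le1\}$ for some four-dimensional $\mathcal U$ containing $\theta^*-\theta$.

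If $\nu$ is below a small constant, then $\mathrm{IHT}(\varphi,s)$ can be run on at most $n/4$ observations, in batches of size at least $\log p$. Whenever all batch averages obey the deviation bound of Lemma A.1(c), its output satisfies
$$\|\widehat\theta-\theta^*\|\le C\big(b_0+\sqrt{s\log p/n}\big).$$

**Proof.** Put $z=\theta^*-\theta$ and $g=\mathbb E[wxx^T]z$. Lemma A.1 gives $g^Tz\ge c\|z\|^2$ and $\|g\|\le C\|z\|$. So $\|z-\gamma g\|\le(1-c\gamma)\|z\|$ for a small constant $\gamma$.

Take $\nu$ small and $M$ large. By Lemma A.2 and nonexpansiveness of the projection, the error $E_t$ after a batch of size $n_t$ satisfies
$$E_t\le\varrho_0E_{t-1}+Cb_0+C\sqrt{s\log p/n_t}$$
for a constant $\varrho_0<1$.

Let $t^*$ be the least integer with $\varrho_0^{t^*}\le\sqrt{s\log p/n}$. Use $n_t=\lfloor(1-\varrho_0)\varrho_0^{t^*-t}n/4\rfloor$ for $1\le t\le t^*$. These sizes sum to at most $n/4$, and each is at least $\lfloor c\sqrt{ns\log p}\rfloor\ge\log p$. Iterating the recursion proves the claim, since $E_0\le2B$ and $\sum_t\varrho_0^{(t^*-t)/2}\le C$. ∎

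The next lemma is a standard second-moment calculation for laws with a hidden direction; compare Diakonikolas, Kane and Stewart (2017).

**Lemma A.4.** Under $Q$, let $(O_i,\zeta_i)$, $i\le2n$, be independent, with $\zeta_i\sim N(0,I_q)$ independent of $O_i$. For a unit vector $v$, let $P_v$ have density $\prod_i\Lambda_i(O_i,v^T\zeta_i)$ with respect to $Q$. Suppose that $\mathbb E_Q(\Lambda_i\mid O_i)=1$ and $\mathbb E_Q(\Lambda_i-1)^2\le\chi$. Then the total variation distance between $Q$ and the mixture of the $P_v$ tends to zero in either of these cases:

(a) $v$ is uniform on $\{\pm q^{-1/2}\}^q$, and $n\chi=o(\sqrt q)$;

(b) $v=s^{-1/2}\sum_{j\in S}e_j$ for a uniform $s$-subset $S$, and $s^2e^{2n\chi/s}=o(q)$.

**Proof.** For standard normal variables with correlation $r$, the Hermite expansion gives $|\mathrm{Cov}\{f(N),f(N')\}|\le|r|\,\mathrm{Var}f(N)$. Apply this conditionally on $O_i$. The second moment of the mixture's density is then at most $\mathbb E\exp(2n\chi|v^Tv'|)$, where $v'$ is an independent copy of $v$. It suffices to show that this tends to one.

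In (a), $v^Tv'$ is sub-Gaussian with proxy $1/q$. In (b), $v^Tv'=H/s$ with $H=|S\cap S'|$. Since $\mathbb E\binom Hj\le\binom sj(s/q)^j$, we have $\mathbb Ea^H\le\exp(as^2/q)$ for $a\ge1$. ∎

The last lemma quantifies non-collapsibility. For $\kappa>0$, put
$$\bar\mu(d)=\tfrac12\int_{-1}^1\mu(\kappa g+d/2)\,dg.$$

**Lemma A.5.** Assume (C4) and $(\log\mu')''(0)\ne0$. There are $d_0,c_*\in(0,1)$ with the following property. If $\kappa,|d|\le d_0$, $|\Gamma_1|\le c_*\kappa^2$ and $|\Gamma_2|\le c_*\kappa^2|d|$, then some density $\pi$ on $[-1,1]$ with $1/4\le\pi\le3/4$ satisfies, for both signs,
$$\int\mu(\kappa g\pm d/2)\,\pi(g)\,dg=\bar\mu(\pm d)+\Gamma_1\pm\Gamma_2.$$
It can be chosen measurably in $(d,\Gamma_1,\Gamma_2)$.

**Proof.** Write $\mu(t\pm d/2)=F_1(t)\pm(d/2)F_2(t)$, where
$$F_1(t)=\tfrac12\{\mu(t+d/2)+\mu(t-d/2)\},\qquad F_2(t)=\int_{-1/2}^{1/2}\mu'(t+zd)\,dz.$$
Take $\pi(g)=\frac12\{1+\vartheta_1g+\vartheta_2(3g^2-1)/2\}$. Relative to the uniform density, the change in the two integrals $\int F_i(\kappa g)\pi(g)\,dg$ is a linear function of $(\kappa\vartheta_1,\kappa^2\vartheta_2)$. By Taylor's theorem, its matrix converges as $(\kappa,d)\to0$ to
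$$\begin{pmatrix}\mu'(0)/3&\mu''(0)/15\\ \mu''(0)/3&\mu'''(0)/15\end{pmatrix}.$$
The determinant is $\mu'(0)^2(\log\mu')''(0)/45\ne0$. So the inverse is bounded when $d_0$ is small. For small $c_*$, the changes $(\Gamma_1,2\Gamma_2/d)$ are therefore attained with $|\vartheta_1|,|\vartheta_2|\le1/4$. Here $0/0$ is read as $0$. ∎

## B Proofs of Proposition 1 and Theorem 1

### B.1 Proof of Proposition 1

Write $g=x^T\beta$, $\widehat g=x^T\widehat\beta$, $d=x^T\delta$ and $d'=x^T\theta$. Since $T$ is independent of $x$,
$$\mathbb E(\psi\mid x)=\tfrac12\sum_{T=\pm1}T\mu'(\widehat g-Td'/2)\{\mu(g+Td/2)-\mu(\widehat g+Td'/2)\}.$$
Add and subtract $\mu(g+Td'/2)$ inside the braces. By the mean value theorem, the first resulting sum equals $w(d-d')$, where
$$w=\tfrac14\sum_{T=\pm1}\mu'(\widehat g-Td'/2)\,\mu'(t_T)$$
and $t_T$ lies between $g+Td/2$ and $g+Td'/2$. On $\{\|x_{\mathcal U}\|\le1\}$, all arguments lie in $[-3B,3B]$. This proves the bounds on $w$.

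The second sum equals $\rho=\{\Phi(d'/2)-\Phi(-d'/2)\}/2$, where
$$\Phi(t)=\mu'(\widehat g-t)\{\mu(g+t)-\mu(\widehat g+t)-\mu'(\widehat g+t)(g-\widehat g)\}.$$
Indeed, the inserted term $\mu'(\widehat g-t)\mu'(\widehat g+t)(g-\widehat g)$ is even in $t$ and cancels. The expression in braces and its derivative are second-order Taylor remainders of $\mu$ and $\mu'$. Hence $|\Phi'|\le C(g-\widehat g)^2$, which gives (1). ∎

### B.2 Proof of Theorem 1

Each batch is independent of the quantities that define its score, and there are at most $2n$ batches. Outside an event of probability $4np^{-5}\le p^{-2}$, every application of Lemma A.1(c) below therefore succeeds. We work on this good event. Elsewhere, the algorithm abstains if it runs out of data.

**Initialization.** We claim that the algorithm does not abstain if $\Delta\ge C\sqrt\lambda$. We also claim that, whenever it does not abstain,
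$$\begin{gathered}
\widehat\Delta\asymp\Delta,\qquad \|a_0-u\|\le r_0\le\sqrt2,\qquad r_0\le C(V+\sqrt\lambda/\Delta),\\
|\Delta_0-\Delta|+\Delta_0\|\widehat\beta-\beta\|^2\le C\Delta r_0.
\end{gathered}\tag{4}$$

*Case $V\le c_0$.* Remove from $\beta$ the entries smaller in magnitude than $\sqrt{\log p/n}$, and add $\pm\delta/2$. By (C2), this gives an $s$-sparse $\theta^*$ with $\|\theta^*\|\le2B$ and $\|\theta^*-\beta^{(\ell)}\|^2\le V$. Also $s\log p/n\le3V$. Apply Lemma A.3 with $\rho=\mu(x^T\beta^{(\ell)})-\mu(x^T\theta^*)$, $b_0=C\sqrt V$ and $\nu=0$. It gives $\|\widehat\beta-\beta\|^2\le CV$.

For the score $\psi$, Proposition 1, Hölder's inequality and Lemma A.1(a) give
$$\|\mathbb E\rho x\|\le CV\|\theta\|\le CV\Delta+CV\|\theta-\delta\|.$$
For small $c_0$, Lemma A.3 yields
$$\|\widetilde\delta-\delta\|\le C_1(V\Delta+\sqrt\lambda),$$
where $C_1$ does not depend on $c_0$. Take $c_0\le1/(8C_1)$ and $C_2\ge8C_1$. Then $|\widehat\Delta-\Delta|\le\Delta/8+C_1\sqrt\lambda$, which proves the claim about abstention.

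If $\widehat\Delta\ge C_2\sqrt\lambda$, the same inequality gives $\widehat\Delta/\Delta\in[1/2,2]$. Moreover,
$$\|a_0-u\|\le2\|\widetilde\delta-\delta\|/\Delta\le r_0\le1.$$
The remaining statements in (4) follow.

*Case $V>c_0$.* At $\theta=0$ the remainder in (1) vanishes. Thus $z=\mathbb E\psi(0)x$ satisfies $z^Tu\ge c\Delta$ and $\|z\|\le C\Delta$. Its empirical version has $\ell_\infty$ error at most $C\sqrt{\log p/n}$. Each entry discarded by $H_{Mk}$ is at most $\widehat\Delta/\sqrt{Mk}$ in magnitude, and $\|u\|_1\le\sqrt k$. Hence
$$\widehat\Delta\le C\Delta+C\sqrt{M\lambda},\qquad \widehat\Delta\ge\widetilde\delta^Tu\ge c\Delta-C\sqrt\lambda-\widehat\Delta/\sqrt M.$$
The second inequality proves the claim about abstention.

Choose $M$ large for this case, and then $C_2$ large. If $\widehat\Delta\ge C_2\sqrt\lambda$, the first inequality gives $\widehat\Delta\le C\Delta$, and the second gives $\widetilde\delta^Tu\ge c\Delta/2$. So $\widehat\Delta\asymp\Delta$ and $\|a_0-u\|\le\sqrt2$. The rest of (4) holds because $\Delta_0=0$ and $V>c_0$.

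**One localized step.** Use batches of size
$$n_t=\big\lceil C_3k\log p/(\widehat\Delta^2r_t^2h_t)\big\rceil.$$
Since $\widehat\Delta r_t\le C$, we have $n_th_t\ge\log p$ for large $C_3$. We prove $\|a_t-u\|\le r_t$ by induction.

Drop the index $t$, and let $K$ be the band weight. Put $\Pi=I-aa^T$, $u_\perp=\Pi u$ and $E=\|a-u\|\le r$. Since $E\le\sqrt2$, we have $E^2/2\le\|u_\perp\|^2\le E^2$. Also
$$\delta-\Delta_0a=\Delta u_\perp+(\Delta-\Delta_0-\Delta E^2/2)\,a.$$
By (4), the coefficient of $a$ is at most $C\Delta r_0$ in magnitude. On the band, $|a^Tx|\le h$. Proposition 1, Lemma A.1(a) and (4) therefore give
$$\mathbb E\widehat g=\Delta g_0+g_1,\qquad g_0=\Pi\,\mathbb E[Kwxx^T]u_\perp,\qquad \|g_1\|\le C\Delta r_0h=Cc_h\Delta r.$$

Apply Lemma A.1 with $\mathcal U$ containing $a,u,\beta,\widehat\beta$. It gives
$$g_0^T(u-a)=\mathbb E[Kw(u_\perp^Tx)^2]\ge cE^2,\qquad\|g_0\|\le CE.$$
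Since $\widehat\Delta\asymp\Delta$, a small constant $\gamma'$ ensures that
$$\|a+\gamma'\mathbb E\widehat g/\widehat\Delta-u\|\le(1-c\gamma'+C\gamma'c_h)\,r.$$
Put $z=a+\gamma'\widehat g/\widehat\Delta$. Lemmas A.1(c) and A.2 give
$$\|H_{M'k}(z)-u\|\le\{1+(M'-1)^{-1/2}\}\big(1-c\gamma'+C\gamma'c_h+C\gamma'\sqrt{M'/C_3}\big)\,r.$$
Choose $c_h\le1/(2L)$ small, then $M'\ge M$ large, and then $C_3$ large. The right side is then at most $\varrho r$ for a constant $\varrho<1$.

Since $\widehat g\perp a$ and $a$ is $M'k$-sparse, $\|H_{M'k}(z)\|\ge a^Tz=1$. Normalization is thus projection onto the unit ball, and it cannot increase the distance to $u$. This completes the induction.

**Sample size and radius.** Batches are drawn only while $r_t>\widehat r$. Summing a geometric series gives
$$\sum_tn_t\le\frac{2C_3r_0k\log p}{c_h(1-\varrho^3)\widehat\Delta^2\widehat r^3}=\frac{2C_3n}{c_h(1-\varrho^3)C_*^3}\le\frac n4$$
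for large $C_*$. At termination, $\|\widehat u-u\|\le\widehat r$. Finally, (4) gives
$$\Delta\widehat r\le C(\Delta r_0\lambda)^{1/3}\le C(\Delta V\lambda+\lambda^{3/2})^{1/3}\le C\varepsilon(\Delta).\qquad∎$$

## C Proofs of Theorems 2, 3 and 4

### C.1 Proof of Theorem 2

Suppose $\|\widehat u-u\|\le\widehat r$. A selected coordinate with an incorrect sign satisfies $|\widehat u_j-u_j|\ge|\widehat u_j|$.

By maximality of $\widehat R$, the FDR procedure selects exactly $\widehat R$ coordinates. Each error contributes more than $\widehat r^2/(\alpha\widehat R)$ to $\|\widehat u-u\|^2$, so $F\le\alpha\widehat R$. In the same way, the FDV procedure makes at most $F_0-1$ errors.

The exceptional event in Theorem 1 has probability at most $p^{-2}$, and always $F\le p$. The claims follow. ∎

### C.2 Proof of Theorem 3

Put $m=|S_\tau|$ and work on the event of Theorem 1. We have $\Delta\ge\tau\sqrt m\ge A\sqrt\lambda$, so the algorithm does not abstain. Also $\Delta\widehat r\le C\tau\sqrt m/A$.

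At most $4\Delta^2\widehat r^2/\tau^2\le Cm/A^2$ coordinates have $|\widehat u_j-u_j|>\tau/(2\Delta)$. Let $R\ge m/2$ be the number of other coordinates in $S_\tau$. They have the correct sign, and for $A\ge C/\sqrt\alpha$ they satisfy
$$|\widehat u_j|\ge\tau/(2\Delta)>\widehat r/\sqrt{\alpha R}.$$
Thus $\widehat R\ge R$, and all of them are selected. ∎

### C.3 Proof of Theorem 4

We have
$$\mathbb E(Z\mid x)=\mu(x^T\beta+x^T\delta/2)-\mu(x^T\beta-x^T\delta/2),$$
which is nonpositive when $u^Tx\le0$. Condition on the covariates. By Sauer's lemma, the sets $W(u,b)$ take at most $p^k(n+1)^k$ values. By Hoeffding's inequality, each violates (3) with probability at most $e^{-\ell_n}$. So $u\in\mathcal C$ with probability at least $1-p^{-2}$, and Section C.1 applies.

Now assume (C1)–(C5) and $\Delta\ge C\sqrt\lambda$. Let $\vartheta$ be the angle between $a$ and $u$, with $\vartheta=\pi$ for $a=0$. The event $E_a=\{a^Tx\le0<u^Tx\}$ is a wedge of opening $\vartheta$, on which $\mathbb E(Z\mid x)\ge0$. Integrating the bounds in (C1) over a subspace containing $a,u,\beta$ gives
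$$\mathbb P(E_a)\le C\vartheta,\qquad \mathbb E[Z1_{E_a}]\ge c\Delta\int_0^\vartheta\sin t\,dt\ge c\Delta\vartheta^2.$$

We use the Vapnik–Chervonenkis relative deviation inequality (Boucheron, Bousquet and Lugosi, 2005, Theorem 5.1). It implies the following for a class of events that picks out at most $\mathbb S$ subsets of any $2n$ points. With probability at least $1-p^{-2}$, all events $E$ in the class satisfy
$$|\mathbb P_nE-\mathbb PE|\le C\big(\sqrt{t\,\mathbb PE}+t\big),\qquad t=\log(8p^2\mathbb S)/n,$$
where $\mathbb P_n$ is the empirical law. For the events $E_a\cap\{Z=\pm1\}$ with $a$ being $k$-sparse, $t\le C\lambda$.

Taking $b=u$ in (3) shows that every $a\in\mathcal C$ satisfies
$$\Delta\vartheta^2\le C(\sqrt{\vartheta\lambda}+\lambda).$$
Since $\Delta\lambda\le C$, this gives $\vartheta\le C(\lambda/\Delta^2)^{1/3}<\pi$. Hence $0\notin\mathcal C$ and $\Delta\widehat r\le C(\Delta\lambda)^{1/3}$. Section C.2 now applies. ∎

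## D Proofs of Theorem 5 and Proposition 2

The upper bound in Theorem 5 follows from Theorems 2 and 3 at level $\alpha/2$. Corollary 1 follows by substituting (2).

For the lower bound, we place the shared vector in a random dense direction, so that its contribution is effectively unobserved. We then choose the law of that contribution to compensate for a change in $\delta$.

### D.1 Construction

Choose small constants $c_1$, $\nu$ and $c_2$, in that order, and put
$$\kappa^2=c_1V,\qquad\Delta_1=c_1D,\qquad\eta=c_2\,\varepsilon(D).$$
The assumptions imply $\varepsilon(D)^2\le CV$ and $\varepsilon(D)\le CD$. We may therefore arrange that
$$\kappa\le d_0,\qquad4\Delta_1\le d_0,\qquad\eta\le\Delta_1,\qquad\eta^2\le\nu\kappa^2. \tag{5}$$
Let $\xi$ have equal positive entries on $\{2,\dots,m\}$, zeros elsewhere, and norm $\nu\kappa^2\eta$.

Write $x=(x',\zeta)$, where $\zeta$ consists of the last $\lfloor p/2\rfloor$ coordinates. Let $x'$ be standard normal, conditioned on $|x_1|\le1$ and $|\xi^Tx|\le\|\xi\|$. Among its coordinates beyond $m$, choose $J_0=\lfloor p^{1/20}\rfloor$ disjoint blocks $\mathcal B_1,\dots,\mathcal B_{J_0}$, each of size $\lceil p^{0.9}\rceil$.

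Let $v$ be a unit vector supported on the coordinates of $\zeta$, and put $\beta=\kappa v$. Given $x'$, let $G=v^Tx$ have a density $\pi(\cdot\mid x')$ on $[-1,1]$ with values in $[1/4,3/4]$. Let the component of $\zeta$ orthogonal to $v$ be independent and standard normal. Both samples use this covariate law. Their responses are Bernoulli with means $\mu(\kappa G\pm x^T\delta/2)$.

Every such law satisfies (C1). Its density with respect to $N(0,I_p)$ is bounded above by an absolute constant. It is bounded below by a positive absolute constant on the event that $x_1$, $\xi^Tx/\|\xi\|$ and $v^Tx$ all lie in $[-1,1]$. Under $N(0,I_p)$, given $Ux=z$ with $\|z\|\le1/2$, these three coordinates are Gaussian with mean of norm at most $1/2$ and covariance at most the identity. The event thus has conditional probability at least $\mathbb P(\chi^2_3\le1/4)$. Both density bounds follow.

We consider two kinds of laws.

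- The *reference law* has $\delta=\Delta_1e_1+\xi$ and uniform $\pi$.
- For a $(k-1)$-subset $S$ of a block, the *$S$-law* has $\delta=\Delta_1e_1+\eta b_S$, where $b_S=(k-1)^{-1/2}\sum_{j\in S}e_j$. Its density $\pi$ is chosen next.

All of them satisfy (C2), (C3) and $\|\delta\|\le D$.

### D.2 Matching the conditional means

Put
$$z=\Delta_1x_1,\qquad N=b_S^Tx,\qquad d=z+\eta N,\qquad d^0=z+\xi^Tx.$$
The variable $N$ is standard normal and independent of $(z,d^0)$. Let $\mathbb E_N$ denote integration over it. Let $\bar\mu_1$ and $\bar\mu_2$ be the even and odd parts of $\bar\mu$.

The shifts $\Gamma_i=\bar\mu_i(d^0)-\bar\mu_i(d)$ would reproduce the reference means $\bar\mu(\pm d^0)$ exactly. They satisfy $|\Gamma_i|\le C\eta(1+|N|)$, but near $z=0$ they are too large for Lemma A.5. Define instead
$$I=1\{\eta(1+|N|)\le\nu\kappa^2|z|\},\qquad J=1\{1\le N\,\mathrm{sign}(z)\le2\},$$
$$\bar\Gamma_i=\frac{\mathbb E_N[(1-I)\Gamma_i]}{\mathbb E_NJ},\qquad\Gamma_i^*=I\Gamma_i+J\bar\Gamma_i.$$
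We check that Lemma A.5 permits these shifts.

If $I=1$, then $|d|\ge|z|/2$, so $|\Gamma_i|\le C\nu\kappa^2|d|$.

If $J=1$, then $|d|\ge|z|+\eta$. To bound $\bar\Gamma_i$, note that $I$ is even in $N$. Hence $\bar\mu_i(d)-\bar\mu_i(z)$ contributes only through the second difference
$$\bar\mu_i(z+\eta N)+\bar\mu_i(z-\eta N)-2\bar\mu_i(z).$$
For $i=1$, its magnitude is at most $C\eta^2N^2$. For $i=2$, it vanishes at $z=0$, and its derivative in $z$ is bounded by $C\eta^2N^2$. By (5),
$$|\bar\Gamma_1|\le C(\|\xi\|+\eta^2)\le C\nu\kappa^2,\qquad|\bar\Gamma_2|\le C(\|\xi\|+\eta^2|z|)\le C\nu\kappa^2(\eta+|z|).$$

Whenever $I+J>0$, we also have $|d|\le4\Delta_1\le d_0$. For small $\nu$, Lemma A.5 therefore supplies a density $\pi(\cdot\mid x')$ with shifts $\Gamma_1^*,\Gamma_2^*$. When $I=J=0$, take $\pi$ uniform.

Under the $S$-law, the response means given $x'$ are now $\bar\mu(\pm d^0)+r_\pm$, where
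$$r_\pm=(\Gamma_1^*-\Gamma_1)\pm(\Gamma_2^*-\Gamma_2).$$
By construction, $\mathbb E_Nr_\pm=0$. Jensen's inequality and the bounded density of $x_1$ give
$$\mathbb Er_\pm^2\le C\eta^2\,\mathbb E[(1+|N|)^2(1-I)]\le C\eta^2\min\Big(1,\frac\eta{\nu\kappa^2\Delta_1}\Big)\le C'c_2^2\lambda. \tag{6}$$
The last step holds because either $\varepsilon(D)^2\le4\lambda$ or $\varepsilon(D)^3\le8DV\lambda$. The constant $C'$ depends on $c_1$ and $\nu$, but not on $c_2$.

### D.3 Indistinguishability

Let $Q_0$ and $Q_S$ be the laws of the data obtained from the reference law and the $S$-law by replacing $\zeta$ with an independent standard normal vector. They do not depend on $v$.

For one observation, the density of the original law with respect to its replacement is $\Lambda=f(G\mid x',y)/\phi(G)$. Here $f$ is the conditional density of $G$, and $\phi$ is the standard normal density. Under the replacement, $\Lambda$ has conditional mean one given $(x',y)$. Since $\mathbb P(y\mid x')f(g\mid x',y)\le\pi(g\mid x')\le3/4$,
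$$\mathbb E\Lambda^2=\mathbb E\sum_{y=0,1}\mathbb P(y\mid x')\int_{-1}^1\frac{f(g\mid x',y)^2}{\phi(g)}\,dg\le\frac3{2\phi(1)}.$$
Draw $v$ as in Lemma A.4(a). Because $p\ge n^3$, the resulting mixtures are within $o(1)$ of $Q_0$ and $Q_S$ in total variation, uniformly in $S$.

Next, the density of $Q_S$ with respect to $Q_0$ for one observation is
$$1+\frac{r_\pm\{y-\bar\mu(\pm d^0)\}}{\bar\mu(\pm d^0)\{1-\bar\mu(\pm d^0)\}}.$$
The denominator is bounded below, since $|d^0|\le1$. Under $Q_0$, the covariates in the block containing $S$ are independent of all other variables. Given those other variables, the displayed ratio has mean one because $\mathbb E_Nr_\pm=0$.

By (6), Lemma A.4(b) applies with $s=k-1$ and $\chi\le Cc_2^2\lambda$. For small $c_2$,
$$s^2e^{2n\chi/s}\le p^{2/3+0.1}=o(p^{0.9}).$$
Let $\bar P_0$ be the reference law mixed over $v$. For $1\le b\le J_0$, let $\bar P_b$ be the $S$-law mixed over $v$ and over $S\subset\mathcal B_b$. We have shown that
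$$\max_b\|\bar P_b-\bar P_0\|_{\mathrm{TV}}=o(1). \tag{7}$$

### D.4 Completing the proof of Theorem 5

Take any procedure with $\mathrm{FDR_d}\le\alpha$ on the class, and put $R=\widehat S\setminus\{1\}$. For $b\ge1$, every component of $\bar P_b$ has
$$\mathrm{FDP_d}\ge\frac{|R\setminus\mathcal B_b|}{|R|+1}.$$
The average of the right side over $b$ is at least $\frac12(1-1/J_0)1\{R\ne\emptyset\}$. Applying (7) twice gives
$$\bar P_b(R\neq\emptyset)\le2\alpha+o(1),\qquad b=0,1,\dots,J_0.$$
Each mixture therefore has a component under which the expected discovered fraction of the support is at most $1/2+\alpha+o(1)$. This is below $3/4$ for large $n$.

For $b=1$, the support has $k$ entries, all at least $\eta/\sqrt k$. For $b=0$, it has $m$ entries, all at least $\nu\kappa^2\eta/\sqrt m$. For every $\tau$ below the relevant bound, $S_\tau$ equals that support. These are the two lower bounds. ∎

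### D.5 Proof of Proposition 2

(a) Take $\delta=cVe_1$ and uniform $\pi$ as the reference law. Compare it with $\delta=0$. In the two samples separately, apply Lemma A.5 with $d=\Gamma_2=0$ and $\Gamma_1=\bar\mu(\pm cVx_1)-\bar\mu(0)$. This is permitted for small $c$.

The laws of $(x',y)$ then agree exactly. By the first part of Section D.3, the mixtures over $v$ are within $o(1)$ in total variation. When $\delta=0$, the probability of any selection equals $\mathrm{FDR_d}$. The claim follows.

(b) Let $x_1$ be a random sign and take $\xi=\nu\kappa^2\Delta_1e_2$. Compare the reference law with $\delta=\Delta_1e_1$. Now $|d|=\Delta_1$ always, so Lemma A.5 permits the exact shifts $\Gamma_1,\Gamma_2$. The mixtures over $v$ are again within $o(1)$.

When $\delta=\Delta_1e_1$, selecting coordinate 2 forces $\mathrm{FDP_d}\ge1/2$. So under some component of the reference mixture, the power is at most $1/2+\alpha+o(1)$. ∎

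## E Proofs of the Results of Section 4

### E.1 Proof of Theorem 6

The upper bound follows from Theorem 5. For the lower bound, define $\kappa,\Delta_1,\eta$ and $z=\Delta_1x_1$ as in Section D, with $x_1$ standard normal conditioned to $[-1,1]$. Choose a set $\mathcal J$ of $\lceil p^{0.1}\rceil$ further coordinates, independent and standard normal.

To each $j\in\mathcal J$ attach a block of $\lceil p^{0.8}\rceil$ covariates $\sqrt{\omega_j}\,\zeta_{jl}$. The $\zeta_{jl}$ are independent standard normal variables, and $\omega_j\in[1/2,3/2]$ is a function of $(x_1,x_j)$. All remaining covariates are independent and standard normal.

**Choice of $\omega_j$.** Put $\Psi(d,t)=\mathbb E\mu(\sqrt tN+d/2)$ with $N$ standard normal. By symmetry, $\Psi(-d,t)=1-\Psi(d,t)$. The derivative
$$\partial_t\Psi(d,t)=\tfrac12\mathbb E\mu''(\sqrt tN+d/2)$$
vanishes at $d=0$. Its derivative in $d$ tends to $\mu'''(0)/4=-1/32$ as $(d,t)\to0$. Thus $|\partial_t\Psi|\ge|d|/64$ near the origin.

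Put $d_j=z+\eta x_j$, and take $\nu$ small. If $\eta|x_j|\le\nu\kappa^2|z|$, the intermediate value theorem gives $\omega_j\in[1/2,3/2]$ with
$$\Psi(d_j,\kappa^2\omega_j)=\Psi(z,\kappa^2).$$
Otherwise put $\omega_j=1$. As in (6),
$$\mathbb E\{\Psi(d_j,\kappa^2\omega_j)-\Psi(z,\kappa^2)\}^2\le Cc_2^2\lambda. \tag{8}$$

**Condition (C1).** Given the other covariates, the contribution of the blocks to $Ux$ is centered Gaussian. Its covariance lies between $\Sigma/2$ and $3\Sigma/2$ for a fixed $4\times4$ matrix $\Sigma$. As a measure, its law therefore lies between $\frac19N(0,\Sigma/2)$ and $9N(0,3\Sigma/2)$.

It suffices to check the lower density bound when all $\omega_j=1/2$, and the upper bound when all $\omega_j=3/2$. Those designs are well-conditioned Gaussian laws with one truncated coordinate, so the argument of Section D.1 applies.

**Hiding the shared vector.** Under hypothesis $j$, let $\delta=\Delta_1e_1+\eta e_j$ and $\beta=\kappa v$. Here $v$ is the normalized indicator of a uniform $s$-subset of block $j$. Let $Q_j$ have the same covariates, with Bernoulli responses of mean $\Psi(\pm d_j,\kappa^2\omega_j)$.

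The logistic log-likelihood is 1-Lipschitz in the predictor. With $G=x^T\beta$, the one-observation density ratio with respect to $Q_j$ therefore satisfies $|\log\Lambda|\le|G|+C\kappa$. It has conditional mean one given the variables other than the $\zeta_{jl}$, and $\mathbb E(\Lambda-1)^2\le C\kappa^2$.

For small $c_1$, we have $s^2e^{Cn\kappa^2/s}\le p^{2/3+0.1}=o(p^{0.8})$. By Lemma A.4(b), the mixture over $v$ is within $o(1)$ of $Q_j$ in total variation.

**Locating $j$.** Let $Q_0$ have response means $\Psi(\pm z,\kappa^2)$. By (8), $\mathbb E_{Q_0}(dQ_j/dQ_0)^2\le p^{0.05}$ for small $c_2$. Cauchy–Schwarz gives
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}Q_j\big(j\in\widehat S,\ |\widehat S|\le3\big)\le\Big(\frac{3p^{0.05}}{|\mathcal J|}\Big)^{1/2}\to0.$$
There are only two nonzero differences, so $|\widehat S|\ge4$ forces $\mathrm{FDP_d}\ge1/2$. Under FDR control this has probability at most $2\alpha$. Hence, for some $(j,v)$, coordinate $j$ is selected with probability at most $2\alpha+o(1)$. The power is then below $3/4$ for every $\tau\le\eta$. ∎

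### E.2 Proof of Proposition 3

For the linear mean, take $\varphi(\theta)=2Ty-x^T\theta$. Its conditional mean given $x$ is $x^T(\delta-\theta)$.

For the exponential mean, take $\varphi(\theta)=Ty/(1+e^{Tx^T\theta})$. With $\varsigma$ the logistic function, direct calculation gives
$$\mathbb E\{\varphi(\theta)\mid x\}=e^{x^T\beta}\cosh(x^T\delta/2)\,\{\varsigma(x^T\delta)-\varsigma(x^T\theta)\}.$$
The coordinates of $\varphi x$ are uniformly sub-exponential, so Bernstein's inequality gives the deviation bound of Lemma A.1(c) here as well.

In both cases Lemma A.3 applies with $\rho=0$. It gives $\|\widehat\delta-\delta\|\le C\sqrt\lambda$ with probability at least $1-p^{-2}$. Apply the procedures of Section 3.2 to $(\widehat\delta,C\sqrt\lambda)$ in place of $(\widehat u,\widehat r)$. The arguments of Sections C.1 and C.2, with $\delta$ as the target vector, give the conclusions. ∎
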